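# The Price of the Empty Trunk: A Proof-Length Dichotomy above Shift Euclideanity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grafted hypersequent calculi of Kuznets and Lellmann decide K5 and KD5 in coNP. We show that certain formulae of size $N$ and modal depth one require $2^{N^{\Omega(1)}}$ inferences in these calculi. This holds with cuts, with sharing of subderivations, and with arbitrary crown rules that are sound for a class of frames of unbounded size. We then determine where this obstacle occurs among all normal extensions of the shift Euclidean logics $\mathsf K+\Box^d(\Diamond\Box p\to\Box p)$, for Hilbert systems with finitely many modal axiom schemes and no substitution rule. If the frames of the logic satisfy a combinatorial condition called thinness, and classical tautologies count as axioms, then every theorem has a proof with polynomially many lines. Otherwise the exponential lower bound applies. Among the normal extensions of K5, exactly K5 and KD5 are hard.

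## 1 Introduction

The framework of *grafted hypersequents* [KL15] joins a sequent, the *trunk*, to a hypersequent, the *crown*. It was designed for logics with the axiom

$$(5)\quad \Diamond\Box p\to\Box p\ ,$$

and its proof search for K5 and KD5 has the same complexity as classical logic. One of its features looks like a technicality: crown rules may be applied only when the trunk is empty [KL15, Remark 3.1]. Kuznets and Lellmann suggest two ways of extending the framework. One is to exchange the crown calculus. The other is to deepen the trunk, so as to capture boxed versions of (5). The latter leads to the logics

$$\mathsf{K5}^{(d)}:=\mathsf K+\Box^d(\Diamond\Box p\to\Box p)\qquad(d\ge0)\ .$$

In this article we ask how short proofs can be in these two settings. We use one sequence of K-theorems $\varphi_n$ of size $O(n^{5/2})$ and obtain the following results.

- Every grafted calculus whose crown rules are sound for a class of frames of unbounded size needs $2^{\Omega(n^{1/8})}$ inferences for $\varphi_n$, even with cuts (Theorem 3.3). Polynomially many suffice if the emptiness condition is dropped from one rule of the calculus for K5, at the price of deriving transitivity (Corollary 6.3).
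- Every consistent normal extension $L$ of some $\mathsf{K5}^{(d)}$ falls under one of two cases (Theorem 2.4). Either $\varphi_n$ needs $2^{\Omega(n^{1/8})}$ lines from any finite set of axiom schemes of $L$, or $L$ is finitely axiomatisable and *all* its theorems have proofs with polynomially many lines. Here classical tautologies count as axioms, and the rules are modus ponens and necessitation.
- For $d=0$ the first case consists of K5 and KD5 alone (Corollary 6.2).

The intuition is as follows. Inside a cluster, a formula can select one witness for a diamond and make its truth values available throughout the cluster. A root can use this if it misses only a few worlds of the cluster, since one of several witnesses will be visible to it. A root that sees only a few worlds needs no selection. The hard case is a root that both sees and misses many worlds.

**Related Work.** Hrubeš [Hru07, Hru09] proved exponential lower bounds on the number of lines for K, K4, S4 and GL by extracting monotone circuits from proofs. Jeřábek [Jeř09] extended them by a model-theoretic argument to all transitive logics of unbounded branching. He also showed that extended Frege systems for transitive logics of finite depth and width are equivalent to the classical one under a translation. These lower bounds do not reach K5, since its transitive extensions all contain K45 and lie on the easy side.

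Our lower bound uses Hrubeš's method and a variant of his formulae, phrased with the semi-filters of the fusion method [Raz89, Kar93]. That transitivity and Euclideanness together make such formulae easy, and the idea of defining witnesses bit by bit, go back to [Hru07, Jeř09]. Our contribution is the exact boundary for the shift Euclidean logics and the bound for arbitrary crowns. In contrast to the transitive logics of finite depth, hardness here already occurs with one root and one cluster.

The normal extensions of K5 are finitely axiomatisable [NT85] and belong to coNP [HR07], so neither property detects the boundary. Calculi related to grafted hypersequents are given for six of them in [GJK23].

**Preliminaries and Notation.** Formulae are built from variables using $\bot,\wedge,\vee,\to,\Box$, with $\neg A:=A\to\bot$ and $\Diamond A:=\neg\Box\neg A$. We use standard facts about p-morphisms and canonical models [CZ97]. A *Boolean valuation* assigns truth values to all formulae and respects the Boolean connectives, treating boxed formulae as atoms. Tautologies and tautological consequence refer to these valuations.

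For a finite set $\Lambda$ of formulae, the Hilbert system $\mathsf{Hil}(\Lambda)$ has as axioms all tautologies and all substitution instances of $\Box(p\to q)\to(\Box p\to\Box q)$ and of members of $\Lambda$. Its rules are modus ponens and necessitation. The Frege system $\mathsf{Fr}(\Lambda)$ has a finite complete set of classical schemes in place of all tautologies. In both systems, the instances of any fixed theorem have proofs with boundedly many lines. Hence the choice among finite axiomatisations of a logic affects the number of lines only by a constant factor.

A grafted hypersequent $\Gamma\Rightarrow\Delta\,\|\,\Sigma_1\Rightarrow\Pi_1\mid\dots\mid\Sigma_m\Rightarrow\Pi_m$ is read as

$$\bigwedge\Gamma\to\bigvee\Delta\vee\bigvee_i\Box\Big(\bigwedge\Sigma_i\to\bigvee\Pi_i\Big)\ .$$

The *trunk rules* consist of the classical sequent rules, including initial sequents and cut, acting on the trunk with the crowns as context, and of the transfer rules

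$$\frac{\Gamma\Rightarrow\Delta\,\|\,\mathcal H\mid\ \Rightarrow A}{\Gamma\Rightarrow\Delta,\Box A\,\|\,\mathcal H}\,\Box_R\qquad
\frac{\Gamma\Rightarrow\Delta\,\|\,\mathcal H\mid\Sigma,A\Rightarrow\Pi}{\Gamma,\Box A\Rightarrow\Delta\,\|\,\mathcal H\mid\Sigma\Rightarrow\Pi}\,\Box_L\qquad
\frac{\Gamma\Rightarrow\Delta\,\|\,\mathcal H\mid A\Rightarrow}{\Gamma,\Box A\Rightarrow\Delta\,\|\,\mathcal H}\,\Box_L^{\mathsf D}$$

A *crown rule* is any rule, possibly without premisses, whose premisses and conclusion have empty trunks. Derivations are sequences, so a line may be used repeatedly.

## 2 Thin Logics

The logic $\mathsf{K5}^{(d)}$ is a Sahlqvist logic. Its frames are those in which the last world of any path with $d$ edges generates a Euclidean subframe. We first divide such frames into a trunk and a crown.

**Definition 2.1.** A world is a *crown world* if the relation is universal on the subframe it generates. This subframe is its *cluster*. All other worlds are *trunk worlds*. A *node* is a trunk world or a cluster. A *region* is a maximal set of worlds of one cluster that are seen by the same trunk worlds.

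**Lemma 2.2** (Basic properties)**.** *The following hold for frames of $\mathsf{K5}^{(d)}$.*

1. *Every path with $d+1$ edges ends in a crown world.*
2. *Over $m$ variables, the number of pointed models up to bisimilarity is bounded in terms of $d$ and $m$.*
3. *Deleting some but not all worlds of a region yields a p-morphic image.*
4. *A surjective p-morphism maps each cluster onto a cluster, and every cluster of its target arises in this way.*

*Proof.* Item 1 holds because every successor in a Euclidean frame generates a universal subframe. Thus each trunk world has a *height* at most $d$, the greatest number of edges on a path of trunk worlds starting from it.

For item 2, a crown world is determined up to bisimilarity by its assignment and the set of assignments in its cluster. A trunk world is determined by its assignment and the classes of its successors, so induction on height applies.

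For item 3, map the deleted worlds to a remaining world of the region. The first half of item 4 is immediate. For the second half, lift a path with $d+1$ edges from the target cluster and use item 1. □

By item 2, every normal $L\supseteq\mathsf{K5}^{(d)}$ is locally tabular. Its canonical model over finitely many variables is therefore finite and based on a frame for $L$, and each of its worlds is defined by a formula. In particular, $L$ is complete for its finite rooted frames. We call these the *$L$-frames*.

**Definition 2.3** (Thinness)**.** The *weight* of a finite frame is the number of worlds left after one largest region of each cluster has been shrunk to a single world. A normal logic $L\supseteq\mathsf{K5}^{(d)}$ is *thin* if the weights of the $L$-frames are bounded.

For example, let $F_{m,t}$ consist of a cluster and an irreflexive root that sees $m\ge1$ of its worlds and misses the other $t$. These are the limbs and twigs of [KL15, Section 6]. The weight of $F_{m,t}$ is $2+\min(m,t)$.

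To define the hard formulae, let $\kappa:=\lceil\sqrt n\rceil-1$ and

$$\mathrm{Col}(\vec p,\vec q):=\bigwedge_{i\le n}\bigvee_{l\le\kappa}q_{il}\ \wedge\bigwedge_{i<j\le n}\ \bigwedge_{l\le\kappa}\neg(q_{il}\wedge q_{jl}\wedge p_{ij})\ .$$

This says that $\vec q$ provides a $\kappa$-colouring of the graph $\vec p$. Put

$$\varphi_n:=\mathrm{Col}(\neg\Box\vec p,\vec q)\to\Box\neg\mathrm{Col}(\vec p,\vec q)\ ,$$

where $\neg\Box\vec p$ replaces each $p_{ij}$ with $\neg\Box p_{ij}$. Since $\kappa^2<n$, two $\kappa$-colourable graphs cannot cover all pairs of vertices. Hence $\varphi_n\in\mathsf K$.

**Theorem 2.4** (Dichotomy)**.** *Let $L$ be a consistent normal extension of some $\mathsf{K5}^{(d)}$.*

1. *If $L$ is not thin, then for every finite $\Lambda\subseteq L$, all proofs of $\varphi_n$ in $\mathsf{Hil}(\Lambda)$, and hence in $\mathsf{Fr}(\Lambda)$, have $2^{\Omega(n^{1/8})}$ lines.*
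2. *If $L$ is thin, then it has a finite axiomatisation $\Lambda$, and every $A\in L$ has a proof in $\mathsf{Hil}(\Lambda)$ with $|A|^{O(1)}$ lines and distinct subformulae.*
3. *If $L$ is thin, then $\varphi_n$ has such a proof already in $\mathsf{Fr}(\Lambda)$.*

The three items are proved in Sections 4, 5 and 6 respectively.

## 3 A Lower Bound for Grafted Hypersequents

We use a theorem of Hrubeš and Pudlák [HP17], in the form stated in [Jeř23, Theorem 2.6]:

> Every monotone circuit that rejects all $\kappa$-colourable graphs on $n$ vertices and accepts all graphs with $\kappa$-colourable complement has size $2^{\Omega(n^{1/8})}$.

The idea is to interpret the crown in one fixed model and to vary only the meaning of boxes in the trunk.

**Definition 3.1.** An *arena* consists of a model $\mathfrak M$ and sets of worlds $\varnothing\ne Z\subseteq X$ such that all variables are true on $Z$ and every assignment to the variables of $\varphi_n$ occurs in $X$. Write $[A]$ for the set of worlds of $X$ at which $A$ holds.

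A *semi-filter* is a non-empty upward closed family $\mathcal U$ of subsets of $X$, all of which include $Z$. It *respects* a pair $(U,V)$ if $U,V\in\mathcal U$ implies $U\cap V\in\mathcal U$. A *$\mathcal U$-valuation* is a Boolean valuation that makes $\Box A$ true exactly when $[A]\in\mathcal U$. Its values on variables are arbitrary.

**Lemma 3.2** (Circuit extraction)**.** *Let $\mathcal P$ be a set of $h$ pairs of subsets of $X$. Suppose that $\varphi_n$ is true under every $\mathcal U$-valuation whenever $\mathcal U$ respects all pairs in $\mathcal P$. Then $h=2^{\Omega(n^{1/8})}$.*

*Proof.* Let $\mathcal P=\{(U_j,V_j):j\le h\}$. For a graph $g$, let $\mathcal U_g$ be the least semi-filter that respects $\mathcal P$ and contains $[p_e]$ for every edge $e$ of $g$. Let $f(g)=1$ iff $[\neg\mathrm{Col}(\vec p,\vec q)]\in\mathcal U_g$.

If $g$ is $\kappa$-colourable, some world of $X$ encodes $g$ with a colouring. This world belongs to every member of $\mathcal U_g$, so $f(g)=0$. If the complement of $g$ is $\kappa$-colourable, take a $\mathcal U_g$-valuation under which $\vec q$ encodes such a colouring. It satisfies the antecedent of $\varphi_n$, so $f(g)=1$.

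To compute $f$, set $z_{j,0}:=0$ and

$$a_t(U):=\bigvee_{[p_e]\subseteq U}g_e\ \vee\bigvee_{U_j\cap V_j\subseteq U}z_{j,t}\ ,\qquad z_{j,t+1}:=a_t(U_j)\wedge a_t(V_j)\ ,$$

except that $a_t(X):=1$. The $z_{j,t}$ increase with $t$ and are stable from $t=h$ on. Thus $a_h(U)=1$ iff $U\in\mathcal U_g$. Only $2h+1$ sets $U$ are needed, so $f$ has a monotone circuit of size $O((h+n^2)^3)$. □

A hypersequent is *valid* in a class $\mathcal C$ of frames if in every model over $\mathcal C$ one of its components holds at all worlds. A crown rule is *sound for* $\mathcal C$ if it preserves this validity. All crown rules of [KL15], including crown cut, are sound for the universal frames.

**Theorem 3.3** (Arbitrary crowns)**.** *Let $\mathcal C$ be a class of frames with no finite bound on their size. Every derivation of $\Rightarrow\varphi_n$ by trunk rules and crown rules sound for $\mathcal C$ contains $2^{\Omega(n^{1/8})}$ applications of $\Box_L$ or $\Box_L^{\mathsf D}$.*

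*Proof.* We first check that the crown of every derivable line with empty trunk is valid in $\mathcal C$. Consider all ways of adding to a model over $\mathcal C$ a new root that sees every old world. Truth at all these roots is preserved by the trunk rules. For lines with empty trunk it coincides with validity in $\mathcal C$, so the crown rules preserve it too.

Now choose an arena on a large enough frame of $\mathcal C$, with $X$ the set of all worlds. For each application of $\Box_L$ in the derivation, put into $\mathcal P$ the pair

$$\Big([A],\ \big[\textstyle\bigwedge\Sigma\wedge A\to\bigvee\Pi\big]\Big)\ .$$

For each application of $\Box_L^{\mathsf D}$, put in $([A],[\neg A])$. Let $\mathcal U$ respect $\mathcal P$. We show by induction that every line is true under every $\mathcal U$-valuation.

A line with empty trunk has a component that holds on all of $X$, and $X\in\mathcal U$. The classical rules and $\Box_R$ clearly preserve truth. So does $\Box_L$, since the intersection of its pair is included in $[\bigwedge\Sigma\to\bigvee\Pi]$. So does $\Box_L^{\mathsf D}$, since $\varnothing\notin\mathcal U$. Lemma 3.2 now applies. □

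## 4 Logics That Are Not Thin

For general axioms we isolate the property of frames that the argument needs.

**Definition 4.1.** A normal logic $L$ *shatters* if for every $N$ there are a frame $F_0$ and disjoint sets $Y,Z$ of its worlds, with $|Y|=N$ and $Z\neq\varnothing$, such that the following holds. For every $S\subseteq Y$, adding to $F_0$ a new world with successor set $Z\cup S$ and no predecessors yields a frame validating $L$.

**Proposition 4.2.** *If a normal logic $L$ shatters and $\Lambda\subseteq L$ is finite, then proofs of $\varphi_n$ in $\mathsf{Hil}(\Lambda)$ have $2^{\Omega(n^{1/8})}$ lines.*

*Proof.* For large enough $N$, choose an arena on $F_0$ with $X=Y\cup Z$. Consider an instance $\sigma(\alpha)$ of a modal axiom scheme in the proof. Let $\mathcal B$ consist of $X$ and all intersections of sets $[\sigma(\beta)]$, where $\Box\beta$ is a subformula of $\alpha$. Put all pairs from $\mathcal B$ into $\mathcal P$. Each line thus contributes a number of pairs bounded in terms of $\Lambda$.

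Let $\mathcal U$ respect $\mathcal P$ and let $v$ be a $\mathcal U$-valuation. The family $\mathcal B\cap\mathcal U$ has a least member, of the form $Z\cup S$. Add a new world with this successor set. Make a variable $q$ true at an old world iff $\sigma(q)$ holds there in $\mathfrak M$, and true at the new world iff $v(\sigma(q))=1$. A subformula $\Box\beta$ of $\alpha$ then holds at the new world iff $Z\cup S\subseteq[\sigma(\beta)]$, that is, iff $v(\Box\sigma(\beta))=1$. Since the frame validates $\alpha$, we get $v(\sigma(\alpha))=1$.

Conclusions of necessitation are true under $v$ because $[B]=X$ for all $B\in L$. Tautologies are true, and modus ponens preserves truth. Hence $v(\varphi_n)=1$, and Lemma 3.2 applies. □

Together with the next proposition, this proves Theorem 2.4(1).

**Proposition 4.3.** *A normal extension $L$ of $\mathsf{K5}^{(d)}$ that is not thin shatters.*

*Proof.* Fix $N$. We distinguish two cases.

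*Case 1: the number of nodes in $L$-frames is unbounded.* Let $h$ be least such that it is unbounded for frames whose root is a trunk world of height $h$. Take such a frame with root $r$ and sufficiently many nodes. Call a node other than $r$ *initial* if only $r$ and the node itself have edges into it. Every node other than $r$ is generated by an initial node. By the choice of $h$, each initial node generates boundedly many nodes. So we can obtain arbitrarily many initial nodes.

The non-initial nodes other than $r$ form a generated subframe. Collapse it by variable-free bisimilarity, and collapse each initial cluster to one world. This is a p-morphism, and the collapsed subframe has bounded size by Lemma 2.2(2). By the pigeonhole principle we find initial worlds $y_0,\dots,y_N$ such that either each sees only itself, or all are irreflexive and have the same successors. In both cases, merging any subset of them into $y_0$ is a p-morphism.

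Let $F_0$ be the resulting frame before these merges, with $r$ removed. Let $Y:=\{y_1,\dots,y_N\}$, and let $Z$ consist of the other successors of $r$. A new world with successor set $Z\cup S$ generates the frame obtained by merging $Y\setminus S$ into $y_0$. Both that frame and $F_0$ validate $L$, as required.

*Case 2: the number of nodes is bounded.* Then so is the number of regions. As the weights are unbounded, some $L$-frame has two regions $Q,Q'$ in the same cluster with more than $N$ worlds each. Choose a trunk world $r$ of least height that sees exactly one of them, say $Q$, and let $F$ be the subframe generated by $r$. Every other world of $F$ sees all or none of $Q\cup Q'$.

Obtain $F_0$ from $F$ by deleting $r$ and $N$ worlds of $Q'$. Let $Y\subseteq Q$ have $N$ elements, and let $Z$ consist of the other successors of $r$. Adding a world with successor set $Z\cup S$ gives a frame isomorphic to $F$ with $N-|S|$ worlds of $Q$ and $|S|$ worlds of $Q'$ deleted. It validates $L$ by Lemma 2.2(3). □

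## 5 Short Proofs in Thin Logics

Throughout this section $L$ is consistent and thin, with weights at most $k$. Our goal is the following.

**Theorem 5.1.** *There is a formula $\lambda(q_1,\dots,q_c)\in L$ with the following property. For every $A\in L$ there is a subformula-closed set $\Phi$ of $O(|A|^2)$ formulae such that $A$ is a tautological consequence of the instances $\lambda(B_1,\dots,B_c)$ with all $B_i\in\Phi$.*

This implies Theorem 2.4(2) with $\Lambda=\{\lambda\}$. List the instances $I_1,\dots,I_m$, add the tautology $I_1\to(\dots\to(I_m\to A))$, and apply modus ponens $m$ times.

A valuation satisfying the instances will provide a genuine model for any $c$ formulae of $\Phi$ at a time. We choose a bounded set of formulae whose model is as complicated as possible, and then glue the models of its small extensions together.

### 5.1 A Rank for Frames

An $L$-frame is determined by the sizes of its regions and by its *shape*, the frame obtained by shrinking every region to one world. There are finitely many shapes. For each shape, the size vectors that do not yield $L$-frames form an upward closed set by Lemma 2.2(3). By Dickson's lemma this set has finitely many minimal elements. Choose $\ell>k$ above all their entries, and call a region *large* if it has at least $\ell$ worlds. By this choice and Lemma 2.2(3):

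$$\text{resizing the large regions of an $L$-frame to any positive finite sizes yields an $L$-frame.}\tag{1}$$

A cluster has at most one large region, and then at most $k$ worlds outside it. Call a world *small* if it lies in no large region. This includes all trunk worlds. Each cluster has fewer than $\ell+k$ small worlds.

For a crown world $x$, let $\mathrm{pr}(x)$ consist of a dummy symbol $*$ and the trunk worlds that see $x$. Let $C$ be a cluster, let $P$ be a set consisting of $*$ and some trunk worlds, and let $s$ be a trunk world or $*$. Put

$$Q(C,P):=\{x\in C:\mathrm{pr}(x)=P\}\ ,\qquad T(C,s,P):=\{x\in C:s\in\mathrm{pr}(x)\subseteq P\}\ .$$

The non-empty sets $Q(C,P)$ are the regions.

**Definition 5.2.** The *rank* of an $L$-frame is the triple consisting of the number of trunk worlds, the number of clusters, and $\sum_{C,s,P}\min(|T(C,s,P)|,\ell+k)$. Ranks are ordered lexicographically. Let $\rho$ be the finite number of ranks that occur.

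**Lemma 5.3** (Rigidity)**.** *Let $f:F'\to F$ be a surjective p-morphism of $L$-frames. Then the rank of $F'$ is at least that of $F$. If the ranks are equal, then:*

1. *$f$ is an isomorphism on trunk worlds and induces a bijection on clusters, which we use to identify them;*
2. *if $Q(C,P)$ is not large in $F$, then $f$ maps its counterpart in $F'$ bijectively onto it;*
3. *if $Q(C,P)$ is large in $F$, then each of its worlds has a preimage in its counterpart, which is therefore large too.*

*Proof.* By Lemma 2.2(4), preimages of trunk worlds are trunk worlds, and $F'$ has at least as many clusters as $F$. So we may assume that the first two entries of the ranks agree, which gives item 1.

We mark sets in $F'$ by primes. The forth condition gives $\mathrm{pr}(x')\subseteq\mathrm{pr}(f(x'))$. If $s\in\mathrm{pr}(x)$, then $x$ has a preimage $x'$ with $s\in\mathrm{pr}(x')$, by the back condition or, for $s=*$, by surjectivity. Hence

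$$T(C,s,P)\subseteq f[T'(C,s,P)]\ .$$

This proves the inequality. If the ranks are equal, it also shows that $f$ maps $T'(C,s,P)$ bijectively onto $T(C,s,P)$ whenever the latter contains only small worlds.

Suppose that $Q(C,P)$ is not large. If $C$ has a large region $Q(C,P_0)$ with $P_0\subsetneq P$, choose $s\in P\setminus P_0$. Otherwise choose $s=*$. For every $P_1\subseteq P$, the set $T(C,s,P_1)$ then contains only small worlds. Since

$$Q(C,P)=T(C,s,P)\setminus\bigcup_{P_1\subsetneq P}T(C,s,P_1)$$

and likewise in $F'$, item 2 follows. By item 2, a preimage of a world in a large region can lie only in the counterpart of that region. This gives item 3. □

### 5.2 Local Models and Witnesses

Put $e:=3k+9$ and $c:=\rho e$.

**Lemma 5.4** (Local models)**.** *There is $\lambda(q_1,\dots,q_c)\in L$ with the following property. Let $\Phi$ be a finite non-empty set of formulae, and let the Boolean valuation $v$ satisfy all instances of $\lambda$ over $\Phi$. Then for every $\Psi\subseteq\Phi$ with $|\Psi|\le c$ there is an $L$-frame $M_\Psi$ with a designated root, whose worlds are labelled by members of $\Psi$, such that:*

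- (a) *for $\Psi\subseteq\Psi'$ there is a surjective p-morphism $M_{\Psi'}\to M_\Psi$ that preserves the root and the presence or absence of each label from $\Psi$, and these* projections *compose;*
- (b) *the root has label $B\in\Psi$ iff $v(B)=1$;*
- (c) *if $B$ and its immediate subformulae belong to $\Psi$, the labels obey the truth condition for the main connective of $B$ at every world.*

*Proof.* For each $m\le c$ and each world $w$ of the canonical model of $L$ over $q_1,\dots,q_m$, fix a formula $\tau_w$ defining $w$. Restriction to a sublist of the variables, followed by renaming, is a p-morphism $\pi$ between these finite models. Let $\lambda$ be the conjunction of the following finitely many theorems of $L$.

- For each $m$, exactly one $\tau_w$ holds.
- Each $\tau_w$ implies $\tau_{\pi(w)}$, written in the variables of the sublist.
- Each $\tau_w$ implies the literals true at $w$.
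- $\neg\tau_w[\beta/q_i]$, whenever $\beta$ is $\bot$ or one connective applied to variables other than $q_i$, and $q_i\leftrightarrow\beta$ fails somewhere in the submodel generated by $w$.

The last formulae belong to $L$ because $\tau_w\to\Diamond^s\neg(q_i\leftrightarrow\beta)$ does for some $s$.

Fix an order on $\Phi$ and list $\Psi$ as $B_1,\dots,B_m$. There is a unique $w$ with $v(\tau_w(\vec B))=1$. Let $M_\Psi$ be generated by $w$, with label $B_i$ wherever $q_i$ is true. The last three groups of conjuncts give (a), (b) and (c). □

Now let $A\in L$, and let $\Omega=\{D_1,\dots,D_m\}$ consist of $\bot$ and the subformulae of $A$. For any formula $B$, define

$$B^0:=B\ ,\qquad B^i:=B^{i-1}\wedge\big(D_i\to\Box(B^{i-1}\to D_i)\big)\ ,\qquad \mathrm{sel}(B):=B^m\ .\tag{2}$$

For each $D\in\Omega$, define *witnesses* $E_1,\dots,E_{k+1}$ by

$$B_1:=\neg D\ ,\qquad E_j:=\mathrm{sel}(B_j)\ ,\qquad B_{j+1}:=B_j\wedge\neg E_j\ .\tag{3}$$

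Let $W_D$ consist of $\bot$, $D$ and all $B_j,E_j,\neg E_j$ for $j\le k+1$. It has at most $3k+5$ members. Let $\Phi$ be the subformula closure of the union of the $W_D$. Each step of (2) adds at most four subformulae, so $|\Phi|=O(|A|^2)$. Fix $v$ and the frames $M_\Psi$ as in Lemma 5.4.

**Lemma 5.5** (Selection)**.** *Let $B$ be one of the formulae $B_j$. In every cluster of every $M_\Psi$ the following hold, provided that the formulae mentioned belong to $\Psi$.*

1. *Every world labelled $\mathrm{sel}(B)$ is labelled $B$.*
2. *If some world is labelled $B$, then some world is labelled $\mathrm{sel}(B)$.*
3. *For $D\in\Omega$, all worlds labelled $\mathrm{sel}(B)$ agree on the label $D$.*

*Proof.* By (a) and Lemma 2.2(4), each statement holds for one set $\Psi$ containing its formulae iff it holds for all such sets. We prove the statements for $B^i$ in place of $\mathrm{sel}(B)$, with $D\in\{D_1,\dots,D_i\}$, by induction on $i$. The case $i=0$ is trivial.

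For the step, let $\Psi$ consist of $B$, $D$, $B^{i-1}$, $D_i$ and the four subformulae added in (2). By (c), if all worlds of the cluster labelled $B^{i-1}$ have label $D_i$, then $B^i$ labels exactly these worlds. Otherwise it labels exactly those among them that lack $D_i$. In both cases the statements follow from the induction hypothesis. □

### 5.3 Gluing

*Proof of Theorem 5.1.* We must show that $v(A)=1$. Start with $\Psi_0=\varnothing$. As long as adding at most $e$ formulae from $\Phi$ raises the rank of $M_{\Psi_0}$, add them. This stops with $|\Psi_0|\le c-e$. Call $\Psi$ *stable* if $\Psi_0\subseteq\Psi\subseteq\Phi$ and $|\Psi\setminus\Psi_0|\le e$.

All stable sets yield the same rank. By Lemma 5.3 we can identify the small worlds, the clusters and the large regions of their frames. Only the members of the large regions depend on $\Psi$.

For a small world $y$, let $t(y)$ be the set of those $D\in\Omega$ that label $y$ in $M_{\Psi_0\cup\{D\}}$. By (a), any stable set containing $D$ gives the same answer. By (a) and (c), a formula $\Box D\in\Omega$ labels either all or none of a cluster $C$, again independently of the stable set containing it. Let $t(C)$ be the set of boxed formulae of $\Omega$ that label $C$.

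Let $Q\subseteq C$ be a large region. Say that $t\subseteq\Omega$ *fits* $Q$ if

- $t$ obeys the Boolean truth conditions on $\Omega$;
- the boxed formulae in $t$ are those of $t(C)$;
- $D\in t$ whenever $\Box D\in t(C)$, or $\Box D\in t(y)$ for a trunk world $y$ that sees $Q$.

*Claim.* Let $D\in\Omega$, and let $\Psi\supseteq W_D$ be stable with $|\Psi\setminus\Psi_0|\le e-3$. If some world $x$ of $Q$ in $M_\Psi$ lacks the label $D$, then some $t$ with $D\notin t$ fits $Q$.

We first find a world of $Q$ labelled by one of the witnesses for $D$. If $x$ is not such a world, then it has all the labels $B_1,\dots,B_{k+1}$. By Lemma 5.5 and (c), the witnesses then label $k+1$ non-empty disjoint subsets of $C$. As $|C\setminus Q|\le k$, one of these meets $Q$. So in either case some $z\in Q$ is labelled by a witness $E$, and $z$ lacks the label $D$.

Let $t$ consist of those $D'\in\Omega$ that label every $E$-labelled world of $C$ in $M_{\Psi_0\cup\{E,D'\}}$. Take any $\Theta\subseteq\Omega$ with $|\Theta|\le3$. By Lemma 5.3(3), the world $z$ has a preimage in the region $Q$ of $M_{\Psi\cup\Theta}$. By (a) and Lemma 5.5(3), the labels of this preimage from $\Theta$ are exactly $t\cap\Theta$. Each requirement for fitting involves at most three formulae, so it follows from (c). The choice $\Theta=\{D\}$ gives $D\notin t$. This proves the claim.

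The claim for $D=\bot$ shows that each large region has a fitting set. Let $\mathfrak N$ arise from $M_{\Psi_0}$ by replacing the worlds of each large region with the sets that fit it. For these new worlds put $t(w):=w$. By (1), the result is an $L$-frame. Make a variable true at $w$ iff it belongs to $t(w)$.

We show by induction on $D\in\Omega$ that $D$ holds at $w$ in $\mathfrak N$ iff $D\in t(w)$. The Boolean cases follow from (c) and from fitting.

Suppose that $\Box D\in t(w)$. Then $D\in t(u)$ for every small successor $u$ of $w$ by (c), and for every other successor by fitting.

Suppose that $\Box D\notin t(w)$, and let $\Psi:=\Psi_0\cup W_D\cup\{\Box D\}$. In $M_\Psi$, the node containing $w$ sees a world without the label $D$. If that world is small, it is also a successor of $w$ in $\mathfrak N$. Otherwise the claim supplies a successor $u$ with $D\notin t(u)$. This completes the induction.

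Finally, let $t_0:=\{D\in\Omega:v(D)=1\}$. If the root $r$ of $M_{\Psi_0}$ is small, then $t(r)=t_0$ by (a) and (b). Otherwise the frames of all stable sets are single clusters, and $t_0$ fits their only region by (b) and (c). In both cases $t_0=t(w)$ for some world $w$ of $\mathfrak N$. Since $A\in L$ holds at $w$, we obtain $v(A)=1$. □

*Remark* 5.6. The resulting proof contains just one tautology, and it has polynomially many distinct subformulae. Naming these by new variables turns it into a classical tautology of polynomial size, a proof of which can be substituted back. So a superpolynomial lower bound on the lines of Frege proofs for a thin logic would give one for classical Frege proofs, or equivalently on the size of classical extended Frege proofs [CR79].

## 6 Frege Proofs and the Empty Trunk

For the formulae $\varphi_n$ we can dispense with arbitrary tautologies. In this section a proof is *short* if it has $n^{O(1)}$ lines and distinct subformulae. The following is Theorem 2.4(3).

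**Proposition 6.1.** *If the finite set $\Lambda$ axiomatises a thin logic $L$, then $\varphi_n$ has short proofs in $\mathsf{Fr}(\Lambda)$.*

*Proof.* Let $k$ bound the weights and let $B:=\mathrm{Col}(\vec p,\vec q)$. Form $E_1,\dots,E_{k+1}$ as in (2) and (3), starting from $B_1:=B$ and using the variables of $B$ as the $D_i$. At the root of an $L$-frame, $\blacksquare:=\Box^{d+2}$ ranges over exactly the crown worlds. For variables $x$ of $B$, the formulae

$$E_j\to B_j\ ,\qquad\blacksquare(\Diamond B_j\to\Diamond E_j)\ ,\qquad\blacksquare\big(\Box(E_j\to x)\vee\Box(E_j\to\neg x)\big)\tag{4}$$

have short proofs by induction along (2), each step being an instance of a fixed theorem.

For a formula $G$ and variables $y_1,\dots,y_{k+1}$ of $B$, put $\gamma_i:=G\wedge\neg y_1\wedge\dots\wedge\neg y_i$ and

$$\mathrm{Sp}(G,\vec y):=\bigwedge_{i=1}^{k+1}\Diamond(\gamma_{i-1}\wedge y_i)\ .$$

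This formula requires $k+1$ successors that satisfy $G$ and differ pairwise on $\vec y$. From (4) we derive

$$\neg\mathrm{Sp}(E_j,\vec y)\qquad\text{and}\qquad\mathrm{Sp}(B,\vec y)\to\bigvee_j\Diamond E_j\ .\tag{5}$$

The first formula holds because there are at most $k$ nodes, and the $E_j$-worlds of one node agree on $\vec y$. For the second, one of the $k+1$ successors lies in a region that is shrunk in Definition 2.3. The root sees this entire region, and some $E_j$ meets it by the counting argument of Section 5.3. Both arguments treat $B$, the $E_j$ and $\vec y$ as boundedly many variables and use boundedly many formulae of (4) or their necessitations. By completeness for $L$-frames, they are instances of fixed theorems of $L$.

Now reason under the hypothesis $\neg\varphi_n$, which gives $\Diamond B$. By (5), some $G\in\{B,E_1,\dots,E_{k+1}\}$ satisfies $\Diamond G$ and all $\neg\mathrm{Sp}(G,\vec y)$. Start with $\gamma=G$. As long as both $\Diamond(\gamma\wedge x)$ and $\Diamond(\gamma\wedge\neg x)$ hold for some variable $x$, replace $\gamma$ with $\gamma\wedge\neg x$. This cannot happen $k+1$ times. We thus obtain a distinction into $n^{O(k)}$ cases, in each of which we have

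$$\Diamond\gamma\ ,\qquad\Box(\gamma\to B)\ ,\qquad\Box(\gamma\to x)\vee\Box(\gamma\to\neg x)\quad\text{for all variables $x$ of $B$}\ .$$

In such a case write $x^*:=\Box(\gamma\to x)$. Induction on the subformulae $D$ of $B$ derives $\Box(\gamma\to D)\vee\Box(\gamma\to\neg D)$ and $\Box(\gamma\to D)\leftrightarrow D(\vec x^{\,*})$, with boundedly many lines per step. Hence we have $\mathrm{Col}(\vec p^{\,*},\vec q^{\,*})$. We also have $\mathrm{Col}(\neg\Box\vec p,\vec q)$ and all $\Box p_{ij}\to p_{ij}^*$.

The formulae $q_{il}\wedge q^*_{il'}$ therefore place $n$ pigeons $i$ into $\kappa^2<n$ holes $(l,l')$ without collision. The pigeonhole principle has Frege proofs of polynomial size [Bus87], so each case has a short refutation. □

We now return to the logics and calculi of [KL15].

**Corollary 6.2** (Euclidean logics)**.** *The only normal extensions of $\mathsf{K5}$ that are not thin are $\mathsf{K5}$ and $\mathsf{KD5}$. Thus Theorem 2.4(1) applies to these two, and Theorem 2.4(2) and (3) apply to every other consistent normal extension.*

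*Proof.* The finite rooted Euclidean frames are the dead end, the clusters, and the frames $F_{m,t}$. All $F_{m,t}$ validate KD5, so neither K5 nor KD5 is thin.

Conversely, if $L$ is not thin, then $\min(m,t)$ is unbounded over its frames. Shrinking regions shows that every $F_{m,t}$ with $t\ge1$ is an $L$-frame. So is its p-morphic image $F_{m,0}$, and so is every finite cluster. Hence $L$ is K5 or KD5, according to whether the dead end validates it. □

The calculus for K5 with cuts, called $\mathcal R_{\mathsf{K5}}\mathsf{Cut}$ in [KL15], contains the rule on the left. The rule on the right omits its emptiness condition.

$$\frac{\Rightarrow\|\,\mathcal H\mid\ \Rightarrow A}{\Rightarrow\|\,\mathcal H\mid\ \Rightarrow\Box A}\ \mathsf K\qquad\qquad\frac{\Gamma\Rightarrow\Delta\,\|\,\mathcal H\mid\ \Rightarrow A}{\Gamma\Rightarrow\Delta\,\|\,\mathcal H\mid\ \Rightarrow\Box A}\ \mathsf K'$$

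**Corollary 6.3.** *Derivations of $\Rightarrow\varphi_n$ in $\mathcal R_{\mathsf{K5}}\mathsf{Cut}$ require $2^{\Omega(n^{1/8})}$ inferences. After adding $\mathsf K'$, which is not sound for $\mathsf{K5}$, derivations with sharing need only $n^{O(1)}$ inferences.*

*Proof.* The lower bound is a case of Theorem 3.3.

For the upper bound, applying $\Box_L$, $\mathsf K'$ and $\Box_R$ to $\Rightarrow\|\,p\Rightarrow p$ derives the transitivity axiom in the trunk. In the crown it is derivable by the original rules. The translation in the proof of [KL15, Theorem 3.6] therefore extends to Frege proofs for K45. It uses boundedly many inferences per line, apart from the generalised initial structures of [KL15, Lemma 3.5]. With sharing, each of these needs a number of inferences linear in the number of distinct subformulae. Since K45 is thin, Proposition 6.1 completes the proof. □

## 7 Conclusion

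We have shown that neither cuts nor a stronger crown can give grafted hypersequents polynomial derivations, as long as the crown rules remain sound for frames of unbounded size. For Hilbert systems without substitution above any shift Euclidean logic, the same obstacle is present exactly when the logic is not thin. When it is absent, every theorem reduces to one classical tautology over polynomially many axiom instances. The two Euclidean logics for which grafted hypersequents were introduced are the only two on the hard side.

**Future work.** Our upper bounds count lines and distinct subformulae, not symbols, and their degree depends on the logic. It would be interesting to know whether one degree suffices for all thin logics. Moreover, Proposition 4.2 applies to every normal logic, while our converse relies on the structure of clusters. We leave open whether shattering characterises exponential lower bounds in $\mathsf{Hil}(\Lambda)$ for all finitely axiomatisable locally tabular logics.

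## References

- [Bus87] S. R. Buss. Polynomial size proofs of the propositional pigeonhole principle. *Journal of Symbolic Logic* 52, 1987.
- [CR79] S. A. Cook and R. A. Reckhow. The relative efficiency of propositional proof systems. *Journal of Symbolic Logic* 44, 1979.
- [CZ97] A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.
- [GJK23] I. van der Giessen, R. Jalali, and R. Kuznets. Extensions of K5: proof theory and uniform Lyndon interpolation. arXiv:2307.11727, 2023.
- [HP17] P. Hrubeš and P. Pudlák. Random formulas, monotone circuits, and interpolation. In *FOCS*, 2017.
- [HR07] J. Y. Halpern and L. C. Rêgo. Characterizing the NP-PSPACE gap in the satisfiability problem for modal logic. *Journal of Logic and Computation* 17, 2007.
- [Hru07] P. Hrubeš. Lower bounds for modal logics. *Journal of Symbolic Logic* 72, 2007.
- [Hru09] P. Hrubeš. On lengths of proofs in non-classical logics. *Annals of Pure and Applied Logic* 157, 2009.
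- [Jeř09] E. Jeřábek. Substitution Frege and extended Frege proof systems in non-classical logics. *Annals of Pure and Applied Logic* 159, 2009.
- [Jeř23] E. Jeřábek. A simplified lower bound for implicational logic. arXiv:2303.15090, 2023.
- [Kar93] M. Karchmer. On proving lower bounds for circuit size. In *Structure in Complexity Theory*, 1993.
- [KL15] R. Kuznets and B. Lellmann. Grafting hypersequents onto nested sequents. arXiv:1502.00814, 2015.
- [NT85] M. C. Nagle and S. K. Thomason. The extensions of the modal logic K5. *Journal of Symbolic Logic* 50, 1985.
- [Raz89] A. A. Razborov. On the method of approximations. In *STOC*, 1989.
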